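# Zero-sum games of every even codimension in which continuous-time fictitious play almost surely selects an equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract** Berger (2012) showed that cyclic paths of continuous-time fictitious play select a single point from a continuum of completely mixed equilibria of codimension 2. We construct zero-sum games of every higher even codimension in which almost every path converges to one explicit equilibrium. In these games one player chooses among $n\ge3$ outcomes and the other bets on an event at fair odds. The deterministic sequence of outcomes is isomorphic to an independent sample from the equilibrium strategy with immediate repetitions deleted. The beliefs obey a central limit theorem around the selected equilibrium. We also prove almost sure selection on a nonempty relatively open subset of the symmetric 6×6 zero-sum games with a completely mixed equilibrium.

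*Journal of Economic Literature* classification numbers: C72, C73.

**Key words** Continuous-Time Fictitious Play, Equilibrium Selection, Zero-Sum Games, Ergodicity.

## 1 Introduction

Fictitious play goes back to Brown (1951). Each player responds optimally to the empirical distribution of the opponent's past moves. In zero-sum games the beliefs approach the set of equilibria (Robinson, 1951). For the continuous-time process, henceforth CFP, the duality gap decays like $1/t$ (Hofbauer, 1995, Harris, 1998). When there is a continuum of equilibria, these results do not say which of them is learned. In discrete time the beliefs need not even approach a point (Moon, 2026).

Berger (2001, 2012) found that CFP can choose among equivalent equilibria. His projective argument shows that all cyclic paths have the same limit if the game has the so-called parallel property and its completely mixed equilibria form a set of codimension 2. This covers symmetric 4×4 zero-sum games with a segment of such equilibria. The argument needs all hyperplanes of indifference to share one axis, which fails in higher codimension.

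There the dynamics is much richer. Van Strien (2011) showed that CFP in a zero-sum game induces a piecewise linear Hamiltonian flow, and described examples with horseshoes and elliptic islands. Ostrovski and van Strien (2011) asked about the ergodicity of such flows and reported simulations for 3×3 games. These papers study games with a unique equilibrium.

We show that chaos can itself produce selection. The codimension of a set of completely mixed equilibria of a zero-sum game is always even. For every even codimension above 2 we give a family of *betting games* in which CFP can be solved exactly. Cyclic paths may have different limits, but they form a null set. Almost every path imitates a random sample and converges to the same equilibrium. The error along the equilibrium set is of order $t^{-1/2}$ in distribution, in contrast to the rate $1/t$ for the duality gap.

Betting games have payoff ties. We therefore prove two robustness results. Approximate selection holds in all nearby zero-sum games with a completely mixed equilibrium. Exact almost sure selection holds on a relatively open set of symmetric 6×6 games, which are the next case after Berger's.

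Section 2 describes CFP and its invariant measure. Section 3 introduces betting games and reduces their dynamics to products of perspectivities. Section 4 contains the main result, Section 5 treats the 6×6 games, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Fictitious Play

### 2.1 Notation

Let $A$ be the payoff matrix of player 1 in a zero-sum game. A *CFP path* is an absolutely continuous solution of
$$\dot p=\frac{b^1-p}{t},\qquad \dot q=\frac{b^2-q}{t},\qquad t\ge1,$$
where $b^1$ is a best response to $q$ and $b^2$ is a best response to $p$. We call $(p(1),q(1))$ the *prior*. "Almost every prior" refers to Lebesgue measure. For a symmetric game, $A=-A'$, we follow Berger (2012) and take $p=q$ and $b^1=b^2$.

We assume throughout that a completely mixed equilibrium exists, and we normalize the value to 0. We also assume that no pure strategy is payoff equivalent to a mixture of the same player's other strategies. All games considered below have these properties.

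### 2.2 The Flow of Cumulative Payoffs

Put
$$z=(z^1,z^2)=t\,(Aq,-A'p),\qquad H(z)=\max_i z^1_i+\max_j z^2_j .$$
The state $z$ lies in $V=\operatorname{im}A\times\operatorname{im}A'$. In the symmetric case put $z=tAp\in V=\operatorname{im}A$ and $H=\max_i z_i$.

The equilibria are the profiles with $z=0$, so their codimension is the even number $\dim V$. The function $H$ is positive on $V\setminus\{0\}$.

The best responses divide $V$ into polyhedral cones, called *cells*. In the cell of $(i,j)$ the velocity is $\dot z=(Ae_j,-A'e_i)$. In the symmetric case it is $Ae_j$ in the cell of $j$. In both cases $H$ is conserved. By rescaling time we may work on the level set $\{H=1\}$. We give it the probability measure
$$\mu(E)=\operatorname{vol}([0,1]\cdot E)/\operatorname{vol}\{H\le1\}.$$

**Lemma 1** *For almost every initial state the solution is unique, crosses the walls between cells transversally, and switches only finitely often in bounded time. The resulting flow preserves $\mu$. If it is ergodic, then for almost every prior CFP converges to the equilibrium that gives each pure strategy the $\mu$-measure of its best response region.*

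*Proof* See appendix.

We call this equilibrium the *volume equilibrium*. For generic square games the preservation of volume is due to van Strien (2011).

## 3 Betting Games

### 3.1 Definition

Fix $n\ge3$ and a probability vector $y\in\mathbb R^n$ with positive entries. In the *betting game* $\Gamma(y)$, player 2 chooses an outcome $k\in\{1,\dots,n\}$. Player 1 chooses an *event* $S$, that is, a nonempty proper set of outcomes. He pays $y(S)=\sum_{i\in S}y_i$ and receives 1 if $k\in S$:
$$a_{S,k}=1_S(k)-y(S).$$

The best payoff of player 1 against $q$ is the total variation distance between $q$ and $y$. So $y$ is the only optimal strategy of player 2. A strategy $p$ of player 1 is optimal if and only if $\sum_{S\ni i}p_S$ does not depend on $i$. The equilibrium set has dimension $2^n-n-2$ and codimension $2(n-1)$.

### 3.2 Separating Past and Future

Define
$$d=t(q-y),\qquad c_i=t\sum_{S\ni i}p_S,\qquad v_i=c_i-\min_jc_j .$$
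Player 1 bets on $S=\{i:d_i>0\}$, and player 2 chooses the $k$ with $v_k=0$. Moreover $H=\sum_i d_i^++\sum_i y_iv_i$.

The key step is the change of variables
$$x_i=y_iv_i+d_i^+,\qquad w_i=y_iv_i+d_i^- .$$
It is inverted by $d=x-w$ and $y_iv_i=\min(x_i,w_i)$. Since $\sum_ix_i=\sum_iw_i=H$, it identifies $\{H=1\}$ with the boundary of $\Delta\times\Delta$, where $\Delta$ is the probability simplex in $\mathbb R^n$.

A *spell* is a maximal time interval in which player 2 keeps the same outcome.

**Lemma 2** *A spell of outcome $k$ has two parts. In the first, $x_k=0$, $\dot x=0$ and $\dot w=y-e_k$. It ends when $w_k=0$. In the second, $\dot w=0$ and $\dot x=e_k-y$. It ends when some $x_l$ with $l\ne k$ vanishes, and then a spell of $l$ begins.*

*Proof* During the spell, $\dot d=e_k-y$ and $\dot v_i=1_S(i)-1_S(k)$.

If $k\notin S$, then $y_i\dot v_i=y_i1_S(i)$ and $(d_i^+)^{\textstyle\cdot}=-y_i1_S(i)$. Hence $\dot x=0$, and $\dot w=-\dot d$.

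If $k\in S$, then $y_i\dot v_i=-y_i1_{S^c}(i)$ and $(d_i^-)^{\textstyle\cdot}=y_i1_{S^c}(i)$. Hence $\dot w=0$, and $\dot x=\dot d$.

Finally, $v_l$ decreases only if $k\in S$ and $l\notin S$, and in that case $x_l=y_lv_l$. So player 2 switches to $l$ exactly when $x_l$ reaches 0, and the new spell starts with $l\notin S$. □

### 3.3 Perspectivities

Let $\Delta_k=\{u\in\Delta:u_k=0\}$, and let
$$\Pi_ku=u-\frac{u_k}{1-y_k}(e_k-y).$$
This maps each other facet of $\Delta$ into $\Delta_k$ by a perspectivity with center at infinity. Let $k_m$ be the outcome of the $m$-th spell. Let $(x^m,w^m)\in\Delta_{k_m}\times\Delta_{k_m}$ be the state between its two parts. Lemma 2 says that
$$x^m=\Pi_{k_m}x^{m+1},\qquad w^m=\Pi_{k_m}w^{m-1}.\tag{1}$$

**Lemma 3** *(i) The simplices $\Pi_k\Delta_l$, $l\ne k$, tile $\Delta_k$. Their relative volumes are*
$$P(k,l)=\frac{y_l}{1-y_k}.$$
*(ii) In the Euclidean norm $\|u\|^2=\sum_iu_i^2/y_i$, every $\Pi_k$ is nonexpanding on $\Delta$. Every product in which all $n$ maps occur is a strict contraction.*

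*Proof* (i) The map $\Pi_k$ fixes $e_i$ for $i\ne k$ and sends $e_k$ to $\sum_{l\ne k}P(k,l)e_l$. So $\Pi_k\Delta_l$ arises from $\Delta_k$ by replacing the vertex $e_l$ with this interior point.

(ii) If $\sum_iu_i=0$, then $\langle e_k-y,u\rangle=u_k/y_k$. Thus $\Pi_k$ acts on such vectors as the orthogonal projection onto $\{u_k=0\}$. A vector whose norm is preserved by a product of these projections is fixed by every factor. If all $n$ occur, the vector is zero. □

## 4 The Main Result

The matrix $P$ describes an independent sample from $y$ after immediate repetitions have been deleted. This Markov chain is irreducible and, since $n\ge3$, aperiodic. It is reversible, with stationary weights proportional to $y_k(1-y_k)$.

**Theorem 1** *Let $n\ge3$, and let $y$ be any positive probability vector. In the betting game $\Gamma(y)$ the following hold.*

*(a) The flow on $\{H=1\}$ is ergodic. The sequence $(k_m)_{m\in\mathbb Z}$ defines a measure-theoretic isomorphism between the return map from one spell to the next and the stationary Markov shift with matrix $P$. If the prior has a density, the law of player 2's successive moves is absolutely continuous with respect to the law of this chain.*

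*(b) For almost every prior, CFP converges to $(p^*,y)$, where*
$$p^*_S=\binom{n-2}{|S|-1}\Big/\binom{2n-2}{n-1}.$$

*(c) There is a covariance matrix $\Sigma\ne0$ such that, for every distribution of the prior with a density,*
$$\sqrt{t/H}\;\big(p(t)-p^*\big)\Longrightarrow N(0,\Sigma)\qquad(t\to\infty).$$
*Here $H$ is the duality gap of the prior.*

*Proof* (a) Let $\nu$ be the probability measure on $\bigcup_k\Delta_k\times\Delta_k$ that is uniform on the $k$-th piece and gives it the stationary weight of $k$. By (1) and Lemma 3(i), the states $(x^0,w^0)$ with prescribed moves $k_{-L},\dots,k_L$ form, up to boundaries, the product
$$\Pi_{k_0}\cdots\Pi_{k_{L-1}}\Delta_{k_L}\ \times\ \Pi_{k_0}\Pi_{k_{-1}}\cdots\Pi_{k_{-L+1}}\Delta_{k_{-L}} .$$
Its relative volume in $\Delta_{k_0}\times\Delta_{k_0}$ is
$$\prod_{m=0}^{L-1}P(k_m,k_{m+1})\,P(k_{-m},k_{-m-1}).$$
By reversibility, its $\nu$-measure is the probability of this word under the stationary chain.

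Almost surely the word $1,2,\dots,n$ occurs infinitely often in both the past and the future. By Lemma 3(ii) the products above then shrink to a point. Hence the coding is an isomorphism.

In particular, $\nu$ is invariant and ergodic. It has the same null sets as the invariant measure that $\mu$ induces on this section, so the two coincide and the flow is ergodic. The last assertion follows because null sets of states correspond to null sets of priors.

(b) We apply Lemma 1. The function $H$ is the sum of $\sum_id_i^+$ and a homogeneous function of $c$. So the weight of $S$ is proportional to the volume of the set of $d$ with $\sum_id_i=0$, $\sum_id_i^+\le1$ and $\{i:d_i>0\}=S$. For $s=|S|$ this volume is, up to a common factor,
$$\int_0^1\frac{r^{s-1}}{(s-1)!}\,\frac{r^{n-s-1}}{(n-s-1)!}\,dr=\frac1{(n-1)!}\binom{n-2}{s-1}.$$
Vandermonde's identity gives $\sum_s\binom ns\binom{n-2}{s-1}=\binom{2n-2}{n-1}$.

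(c) See appendix. □

### 4.1 Example 1: Three and Four Outcomes

The selected strategy $p^*$ does not depend on the odds $y$. For $n=3$ it is uniform on the six events.

For $n=4$ player 1 has a ten-dimensional set of optimal strategies. CFP almost surely gives weight $1/10$ to each event with two elements and $1/20$ to each other event. So it selects neither an extreme point nor the equilibrium of maximal entropy, which is uniform.

### 4.2 Example 2: Exceptional Cyclic Paths

Repeat a word that contains every outcome and has no two equal neighbors, also cyclically. By Lemma 3(ii), equations (1) have a periodic solution, which gives a cyclic CFP path.

For $n\ge4$ take the word $1,2,\dots,n$. Each $d_i$ changes sign at most twice per period. So at most $2n<2^n-2$ events are played.

For $n=3$ take $1,2,1,3$. The sequence is symmetric about every spell of 2 and of 3. Hence $x^m=w^m$ in these spells, and $d$ passes through 0. A spell of 2 therefore leads from $S=\{1,3\}$ to $\{2\}$, and a spell of 3 leads from $\{1,2\}$ to $\{3\}$. In each intervening spell, either $d_2$ or $d_3$ is positive at both ends and hence throughout. The event $\{1\}$ is never played.

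In both cases the limit gives weight zero to some event and so differs from $p^*$. Thus "almost every" cannot be replaced by "every" in Theorem 1(b). Cyclic paths form a null set by Theorem 1(a).

### 4.3 Nearby Games

**Proposition 1** *Fix $y$ and $\eta>0$. Consider a zero-sum game that has a completely mixed equilibrium and is sufficiently close to $\Gamma(y)$. Outside a set of priors of measure less than $\eta$, CFP converges to a point within distance $\eta$ of $(p^*,y)$.*

*Proof* See appendix.

## 5 Symmetric 6×6 Zero-Sum Games

Let $\mathcal G$ be the set of skew-symmetric 6×6 matrices with a completely mixed equilibrium. They have rank at most 4. For rank 4 the equilibria form a line segment of codimension 4. Label the strategies $a_1,a_2,a_3,b_1,b_2,b_3$, and put
$$A_\varepsilon=\begin{pmatrix}\varepsilon D&-B\\ B&-\varepsilon D\end{pmatrix},\quad B=\begin{pmatrix}2&-1&-1\\-1&2&-1\\-1&-1&2\end{pmatrix},\quad D=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.$$

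For $\varepsilon=0$ the flow is, up to scale, that of Lemma 2 with $n=3$ and uniform $y$. For $\varepsilon>0$ there are no ties between distinct strategies. This creates thin regions in which paths are folded. We choose $\varepsilon$ so that the folding never cancels the expansion.

**Theorem 2** *Let $N$ be a sufficiently large integer and $\varepsilon=\frac32\,4^{-N}$. There is a neighborhood $U$ of $A_\varepsilon$ in $\mathcal G$ such that every game in $U$ has a line segment of equilibria and an ergodic flow. In each of these games, CFP converges to the volume equilibrium for almost every prior.*

*Proof* See appendix.

## 6 Summary

Berger's selection theorem concerns cyclic paths in codimension 2. We have shown that in every higher even codimension there are zero-sum games in which selection holds almost surely, although it fails for some cyclic paths. For betting games we determined the selected equilibrium, the law of player 2's moves and the order of the fluctuations. In codimension 4 we showed that almost sure selection can survive all small perturbations within $\mathcal G$.

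We do not claim that selection is typical among zero-sum games. Above codimension 4 our robustness result is only approximate. The discrete-time process is not covered.

## 7 Appendix

### 7.1 Proof of Lemma 1

Since no strategy is redundant, all velocities are nonzero. Moreover, in the relative interior of a wall exactly two strategies of one player are tied.

The two adjacent velocities differ by a vector parallel to the wall. This is Berger's parallel property. In the bimatrix case it holds because a switch changes only the growth of the opponent's payoffs. In the symmetric case it is the identity $(e_i-e_j)'A(e_i-e_j)=0$.

The two velocities therefore have the same normal component. If it vanishes, the wall is not reached from the interior of a cell. Otherwise every solution crosses it at once, and the flux of Lebesgue measure is the same on both sides.

Straight motion through a cell carries incoming flux to outgoing flux. So the map $F$ from one switch to the next is invertible almost everywhere, is piecewise linear, and preserves the flux measure. This measure is finite on $\{H\le1\}$. Orbits meeting the boundary of a wall form a null set. By Poincaré recurrence, the switching times of almost every orbit tend to infinity.

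The flow is the suspension of $F$, so it preserves volume. By homogeneity it preserves $\mu$. The map from priors to $V$ is affine and has full rank. The last claim is now Birkhoff's theorem for the indicators of the best response regions. □

### 7.2 Proof of Theorem 1(c)

Work on $\{H=1\}$ with the stationary chain. Let $\xi_m$ be the vector of times spent on the various events during spell $m$. Let $r_m$ be the duration of the spell, and put $f_m=\xi_m-r_mp^*$. By (b), $Ef_m=0$.

During the spell, $d$ moves along a straight line with all coordinates of its velocity nonzero. Hence, for given $k_m$, the vector $f_m$ is a Lipschitz function of $(w^{m-1},x^{m+1})$.

By (1), the symbols $k_{m-L},\dots,k_{m+L}$ therefore determine $f_m$ up to a constant times the contraction factors of the products of the $\Pi_k$ along the two halves of this block. Every stretch of $n+2$ symbols contains $1,2,\dots,n$ with conditional probability bounded below. By Lemma 3(ii), the expected error is thus $O(\theta^L)$ for some $\theta<1$. This remains true after conditioning on symbols outside the block.

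*Positive variance.* Let $W$ be the word of Section 4.2, and let $S$ be an event that its cyclic path never uses. Let $\phi_m$ be the $S$-coordinate of $f_m$. Along that path the sum of $\phi_m$ over a period is some number $-\alpha<0$.

Let $E_J$ be the event that $k_1,k_2,\dots$ begins with $J$ copies of $W$. Inside this window, $\phi_m$ differs from its periodic value by an amount exponentially small in the distance to the ends. Outside it, $E[\phi_m\mid E_J]$ is exponentially small in the distance to the window, by the estimate above and the mixing of the chain. Both bounds are uniform in $J$, so
$$\sum_{m\in\mathbb Z}E[\phi_m\mid E_J]=-J\alpha+O(1).$$
For large $J$ this is nonzero. Multiplied by $\Pr(E_J)$, it is the asymptotic covariance between $\sum\phi_m$ and the number of occurrences of $W^J$. By the Cauchy–Schwarz inequality, $\sum\phi_m$ has positive asymptotic variance.

*The limit law.* We use Theorem 21.1 of Billingsley (1968). It gives the functional central limit theorem for a centered function of a stationary, exponentially $\varphi$-mixing sequence, provided that the asymptotic variance is positive and the $L^2$-errors of approximation by functions of $2L+1$ coordinates are summable in $L$.

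It applies to $u'f_m$ for a dense set of vectors $u$. The number of spells up to time $t$ is almost surely asymptotic to $t/Er_0$, and the $f_m$ are bounded. This gives (c) under $\nu$, with
$$\Sigma=(Er_0)^{-1}\sum_{m\in\mathbb Z}E[f_0f_m']\ne0 .$$

In an ergodic system, a distributional limit of asymptotically invariant random variables is the same under every absolutely continuous initial law (Zweimüller, 2007). Shifting the starting point by one spell changes our normalized sum by $O(t^{-1/2})$, so this applies. Conditioning on $H$ and rescaling time by $H$ completes the proof. □

### 7.3 Proof of Proposition 1

After subtracting their value, nearby games with a completely mixed equilibrium have rank $n-1$. So $V$, the cells, the velocities and $\mu$ depend continuously on the game.

Let $g_T$ be the vector of frequencies of all pure strategies during a time interval of length $T$ on $\{H=1\}$. Given $\beta>0$, choose $T$ such that $\|g_T-(p^*,y)\|_{L^1(\mu)}<\beta$ in $\Gamma(y)$. Almost every path makes finitely many transversal switches in this interval. The inequality therefore persists in nearby games.

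By Birkhoff's theorem the limiting frequencies exist almost everywhere. They are the conditional expectation of $g_T$ given the invariant sets, so they satisfy the same inequality. The distribution on $\{H=1\}$ induced by a uniform prior has a density with respect to $\mu$ that is bounded uniformly near $\Gamma(y)$. Markov's inequality with small $\beta$ finishes the proof. □

### 7.4 Proof of Theorem 2

We use the criterion of Katok and Strelcyn (1986), as stated in Theorem 2 of Myers Hill et al. (2021). In our setting it reads as follows.

> Let $F$ be an invertible area-preserving map of a finite union of polygons, affine on each of finitely many polygonal pieces, with nonzero Lyapunov exponents almost everywhere. Then almost every point has a local unstable and a local stable manifold. Suppose that, for almost every pair of points, some forward image of the unstable manifold of the first meets some backward image of the stable manifold of the second. Then $F$ is ergodic.

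We apply this to the switching map on $\{H=1\}$, whose local manifolds are line segments. Singular points are ignored. By absolute continuity they form a null subset of almost every such segment. The method of growing segments until they cross goes back to Wojtkowski (1981) and Przytycki (1983).

We choose a large constant $K$, then a large integer $M$, then $N$, and finally $U$. Put $\rho=2^{10-M}$. The constants $c,C>0$ do not depend on $M$ or $N$. The symbols $o(1)$ and $\sim$ refer to $N\to\infty$.

We compute for $A_\varepsilon$. Each estimate involves a number of switches bounded in terms of $N$, apart from powers of two shears whose form is exact throughout $U$. So the estimates hold on $U$ if $U$ is small. All games in $U$ have rank 4.

**Runs.** Let $x_i$ and $w_i$ be the amounts by which the cumulative payoffs of $a_i$ and $b_i$ fall short of the maximum. For $A_\varepsilon$ we have $\sum x_i=\sum w_i=3$. With indices modulo 3, the nonzero velocities are
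$$\begin{aligned}
\text{during }a_i:&\quad \dot w_i=-2,\quad \dot w_{i\pm1}=1,\quad \dot x_{i+1}=-\varepsilon,\quad \dot x_{i-1}=\varepsilon,\\
\text{during }b_i:&\quad \dot x_i=2,\quad \dot x_{i\pm1}=-1,\quad \dot w_{i-1}=-\varepsilon,\quad \dot w_{i+1}=\varepsilon .
\end{aligned}$$
Reversing time and exchanging $a_i$ with $b_i$ preserves these equations. We take $U$ invariant under this symmetry.

A *run* is a maximal string of $a$'s or of $b$'s. It is either *short*, with one strategy, or *long*, of the form $a_ia_{i+1}$ or $b_ib_{i-1}$. Indeed, after a switch from $a_1$ to $a_2$ we have $x_3\sim3$, so $a_3$ cannot come next. The same holds for the $b$'s. A *step* is an $a$-run followed by a $b$-run.

Runs begin on faces $\{x_i=w_j=0\}$. These are approximately squares, with one $x$-coordinate and one $w$-coordinate. Call a tangent vector *flat* if $|\delta w|\le K\varepsilon|\delta x|$, and *very flat* if this holds with $K/2$. The length $|\gamma|$ of a segment is its extent in $x$.

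Up to terms of order $\varepsilon$, a short $a$-run preserves $|\delta x|$ and halves $|\delta w|$. A short $b$-run doubles $|\delta x|$ and preserves $|\delta w|$. For large $K$, a step with two short runs thus makes flat vectors very flat and multiplies $|\delta x|$ by $2+o(1)$.

**Play with two indices.** Suppose that only the indices 1 and 2 are used. The other pairs are treated by cyclic relabeling. Then $x_3-w_3$ decreases at rate $1-o(1)$, so this lasts at most 7 units of time.

On $Q=\{x_2=w_2=0\}$ use the coordinates $(x,w)=(x_1,w_1)$. Integrating the equations gives three branches of the return map to $Q$:

| Word | Sector | Map |
|---|---|---|
| $b_2a_1a_2$ | $x<s_1w$ | $T_1(x,w)=(x,\;w-\kappa_1x)$ |
| $b_2a_1b_1a_2$ | in between | $R=\begin{pmatrix}4&-3\varepsilon/4\\3\varepsilon/4&1/4\end{pmatrix}+O(\varepsilon^2)$ |
| $b_2b_1a_2$ | $w<s_2x$ | $T_2(x,w)=(x+\kappa_2w,\;w)$ |

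Here $s_1\sim\varepsilon/4$, $s_2\sim\varepsilon$ and $\kappa_1,\kappa_2\sim3/\varepsilon$.

The maps $T_1$ and $T_2$ are exact shears for every game in $U$. In each of the two words, three strategies beat one another cyclically. A positive combination of their three shortfalls is therefore conserved, and the durations are proportional to it.

The linear map $R$ has eigencoordinates
$$\tilde x=x-(1+o(1))\tfrac\varepsilon5w,\qquad \tilde w=w-(1+o(1))\tfrac\varepsilon5x .$$
It multiplies them by $\lambda$ and $\lambda^{-1}$, where $\lambda=4+O(\varepsilon^2)$. In its sector, $\tilde x$ is comparable to $x$ and $\tilde w$ to $w$.

The sectors are visited in the order $T_1,R,T_2$. Once $Q$ has been reached, $b_1$ is played only with $w_3\ge1$. Hence $b_3$ cannot occur before $a_3$.

A long run $a_1a_2$ ends in $Q$ with $x\le(1+o(1))\varepsilon w$. For large $N$, the next $3M$ returns therefore keep $x$ small. Together with time reversal this gives:

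(L) *The $6M$ runs after a long $a$-run use only the two indices of that run. So do the $6M$ runs before a long $b$-run.*

**Quiet points.** A point at the start of a step is *quiet* if the next $M$ steps contain no long $b$-run. By (L), this is the case if the three preceding steps and the next $a$-run together contain all three indices. Almost every orbit thus has quiet points.

Suppose a quiet point has $x_i+x_j>\rho$ for all $i\ne j$. Its step then consists of short runs, and it leads to another quiet point. Otherwise step $M+1$ would contain a long $b$-run. By (L) the first $M$ steps would use only two indices, say 1 and 2. In each such step $x_1+x_2$ either doubles up to $O(\varepsilon)$ or starts at $O(\varepsilon)$. Initially, therefore, $x_1+x_2\le4\cdot2^{-M}<\rho$, a contradiction.

For a quiet point with $x_1+x_2\le3\rho$, the *passage* is its orbit up to the start of the first $a$-run containing $a_3$. It uses only the indices 1 and 2. It ends at a quiet point, by the criterion above.

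**Lemma 4** *(i) A passage makes flat vectors very flat and multiplies $|\delta x|$ by at least $c2^M$.*

*(ii) Let $\gamma$ be a flat segment of quiet points with $x_1+x_2\le3\rho$. Then $\gamma$ has a subsegment with a common itinerary whose image after the passage has length at least $c2^M|\gamma|$.*

*Proof* (i) The orbit reaches $Q$, with $x\le C\rho$, by one of the words $a_2$, $a_1b_1a_2$, $a_1a_2$. The first two keep the vector flat. The third gives $\delta w\sim-3\delta x/\varepsilon$. In each case $|\delta x|$ shrinks by at most a factor 3.

Next come $l$ iterates of $T_1$, then $j$ iterates of $R$, then $h$ iterates of $T_2$. The passage ends with one of the words $b_2$, $b_2a_1b_1$, $b_2b_1$. Let $m\in\{l,l+1\}$ be the number of long $a$-runs. Write $\delta w=\varepsilon s\,\delta x$ at the end of the iterates of $R$.

If $m=0$, then $j\ge M/2-C$, because the starting point is quiet and $x\le C\rho$. So $s$ is close to the unstable slope $1/5$ when $M$ is large.

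If $m\ge1$, the orbit enters the sector of $R$ with $\delta w\sim-3m\,\delta x/\varepsilon$. At that moment
$$\delta\tilde x\sim\Big(1+\frac{3m}5\Big)\delta x,\qquad \frac{\delta\tilde w}{\delta\tilde x}\sim-\frac1{u\varepsilon},\qquad u=\frac15+\frac1{3m}\in\Big(\frac15,\frac8{15}\Big].$$
Also $x/w$ lies between $\varepsilon/4$ and $\varepsilon$, up to factors $1+o(1)$, and $x=O(\varepsilon)$. The iterates of $R$ stop only when $x\ge c$ or $w<s_2x$. Hence $|j-N|\le C$. Since $\varepsilon^2=\frac94\,16^{-N}$,
$$s=\frac15-\frac49\cdot\frac{16^{N-j}}{u}+o(1).$$
For $j\le N$ this is at most $\frac15-\frac56+o(1)$. For $j\ge N+1$ it is at least $\frac15-\frac5{36}+o(1)$. In all cases, with $C$ independent of $K$,
$$-C\le s\le-0.6\qquad\text{or}\qquad0.05\le s\le0.25.\tag{2}$$

The iterates of $T_2$ preserve $\delta w$ and multiply $\delta x$ by $1+(3+o(1))hs$. By (2), the modulus of this factor is comparable to $h+1$.

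The final word $b_2b_1$ acts on $|\delta x|$ like one more iterate of $T_2$. It produces a $w$-component of size at most $C(|\delta w|+\varepsilon|\delta x|)$. The other final words consist of short runs.

The final slope is therefore at most $C\varepsilon$, with $C$ independent of $K$. This fixes the choice of $K$. The total expansion is at least
$$c\,(l+1)\,4^j\,(h+1),\qquad\text{where }4^j\ge c2^M.\tag{3}$$

(ii) Points with a common itinerary form a convex set. First keep the longest of the three parts of $\gamma$ defined by the initial word, and pass to $Q$.

There $l=w/(\kappa_1x)+O(1)$ and $|\delta w|\le4|\delta x|/\varepsilon$. Let $l_0$ be the value of $w/(\kappa_1x)$ at the endpoint with larger $x$. Keep the fraction $1/(2l_0+2)$ of the segment next to this endpoint. On it, $x$ varies by at most a factor 2 and $l=l_0+O(1)$. Keep the longest part with constant $l$. So far we have lost a factor of at most $C(l+1)$.

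On entering the sector of $R$, the coordinate $\tilde x$ varies along the segment by a bounded factor. So does $\tilde w$. For $m\ge1$ this follows from the bounds on $x/w$, and for $m=0$ from flatness and $w\ge s_2x$. Since
$$j=\min\{\log_{16}(\tilde w/(\varepsilon\tilde x)),\ \log_4(1/\tilde x)\}+O(1),$$
the number $j$ takes boundedly many values. Keep the longest part on which $j$ and the sector reached are constant.

If this is the sector of $T_2$, each iterate lowers $x_3$ by $\kappa_3w$, where $\kappa_3\sim3/\varepsilon$. Thus $h=x_3/(\kappa_3w)+O(1)$. By (2), $|\delta x_3|\le C|\delta w|/\varepsilon$. Trimming as before, with $w$ in place of $x$, fixes $h$ at the cost of a factor $C(h+1)$.

Fixing the final word and the following strategy costs a bounded factor. The total loss is at most $C(l+1)(h+1)$, and (3) gives the claim. □

Fix $M$ so large that $c2^M\ge4$.

**Hyperbolicity.** Start at a quiet point with a flat vector. Perform a passage whenever some $x_i+x_j\le3\rho$, and a single step otherwise. Each operation takes at most 7 units of time and ends at a quiet point with a very flat vector. Each multiplies $|\delta x|$ by at least $1.9$.

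For almost every orbit, time grows linearly with the number of switches. So the top Lyapunov exponent is positive. Since area is preserved, the other exponent is negative.

The angle between the images of this vector and the unstable direction tends to zero. Hence almost every local unstable segment has an image containing a flat segment $\gamma$ of quiet points.

**Growth.** Suppose $|\gamma|<\rho$. If $\gamma$ meets a set $\{x_i+x_j\le\rho\}$, then Lemma 4 applies and multiplies the length by at least 4.

Otherwise perform one step, which cuts $\gamma$ into at most two parts. If there is no cut, the length grows by a factor of at least $1.9$. If there is a cut, the longer part has an image of length at least $0.9|\gamma|$, with an endpoint where some $x_i+x_j=0$. Unless this image already has length $\rho$, Lemma 4 applies next.

After finitely many operations we obtain a flat segment of quiet points with $|\gamma|\ge\rho$.

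**Crossing.** For $\varepsilon=0$, the itineraries of $m$ steps divide a side of the $x$-triangle into $2^m$ equal intervals. Each is mapped onto a whole side. The projection of $\gamma$ contains such an interval for $m=M-7$. Extend its itinerary by at most three indices so that it ends with $1,2,3$.

Take the part of $\gamma$ whose $x$-orbit for $\varepsilon=0$ ends at distance at least $0.1$ from the vertices. This orbit keeps distance at least $0.1\cdot2^{-M}$ from the vertices. For large $N$ the true orbit therefore has no long $a$-run during these steps. It has no long $b$-run either, because $\gamma$ is quiet. So it follows the orbit for $\varepsilon=0$ up to $o(1)$.

The last three $a$-runs transform $w$, up to $o(1)$, as
$$(0,\,r,\,3-r)\mapsto\Big(\frac r2,\,0,\,3-\frac r2\Big)\mapsto\Big(\frac32+\frac r4,\,\frac32-\frac r4,\,0\Big),\qquad0\le r\le3 .$$
We obtain a segment in the face $\{x_3=w_3=0\}$ on which $x_2$ covers $[0.2,2.8]$ and $w_2$ stays in $[0.7,1.6]$.

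By time reversal, almost every stable segment has a backward image containing a segment in the same face, with the roles of $x_2$ and $w_2$ exchanged. The two segments cross. The criterion gives ergodicity, and Lemma 1 gives convergence to the volume equilibrium. □
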